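\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tol}{\texttt{tol}}

\title{A square-root law for eigenvector-triggered Lanczos acceleration\\ of damped Jacobi iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chehab, Kemlin, Raydan and Saad accelerate a smoothing iteration by running $m$ Lanczos steps whenever the residual passes a test of alignment with an eigenvector. We determine the worst-case gain of this strategy when the smoother is damped Jacobi and the matrix is symmetric positive definite, with constant diagonal and condition number $\kappa$. For a fixed threshold $\epsilon$, a constant damping strictly inside the stability range, and $1\ll m\ll\kappa$, the asymptotic number of sweeps per digit is divided by $(C(\epsilon)+o(1))\sqrt m$. The constant $C(\epsilon)$ comes from an extremal problem for the gradient flow and lies between $4$ and $8$ times $\epsilon/\sqrt{1-\epsilon^2}$. The lower bound holds on an open set of initial residuals for a matrix of order $2m+2$. Restarting the same Lanczos steps without any test gains a factor of order $m$ for $m\le\sqrt\kappa$, so waiting for alignment takes the square root of the speed-up. We also consider the two-dimensional Poisson matrix with mesh size $h$ and a Gaussian right-hand side. For fixed $m$ and $\epsilon$ and damping factors at most one, reaching a relative residual $h^2$ takes $\Omega(\kappa/\log\kappa)$ sweeps with probability tending to one.
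\end{abstract}

{\small
{\bf Keywords:} Lanczos method, damped Jacobi method, worst-case complexity, Laguerre polynomials

{\bf AMS Subject Classification}: 65F10, 65K05, 65Y20, 33C45}

\section{Introduction}

Minimizing a strictly convex quadratic amounts to solving a linear system $Ax=b$ with a symmetric positive definite (SPD) matrix. The cheapest iterations for this problem move along the residual $r_k=b-Ax_k$:
\begin{equation}\label{eq:sweep}
x_{k+1}=x_k+\omega_kr_k,\qquad r_{k+1}=(I-\omega_kA)r_k .
\end{equation}
With short steps, the number of iterations per digit is proportional to the condition number $\kappa$. On the other hand, \eqref{eq:sweep} then acts as a power method and turns the residual towards an eigenvector. Several fast gradient methods exploit this alignment; see, e.g., \cite{ddrt,gs}.

Chehab, Kemlin, Raydan and Saad \cite{ckrs} recently proposed to detect the alignment while iterating. Their Lanczos-based acceleration (LBA) checks whether $\sin\angle(r_k,Ar_k)<\epsilon$. If so, it minimizes the residual over a Krylov space of dimension $m$, and otherwise it takes a smoothing step \eqref{eq:sweep}. Their main smoother is the relaxed minimal residual (MR) method, for which they prove a linear rate that does not depend on $m$ or $\epsilon$ \cite[Remark 3.7 and Corollary 3.10]{ckrs}. In \cite[Section 3.4]{ckrs} they view LBA as a two-level method and test it with a damped Jacobi smoother, without giving a rate.

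More is known when the Krylov steps follow a fixed schedule. Sidi and Shapira \cite{ss} use orthogonal polynomials to bound the effect of a prescribed number of stationary iterations followed by a projection. The alternating Anderson--Jacobi method \cite{psp} is a periodic scheme of the same kind. The dynamics of restarts without smoothing were studied by Akaike \cite{akaike} and Forsythe \cite{forsythe}, and recently in \cite{cst}. Limits on the gain of Anderson acceleration with a fixed window are given in \cite{lz}. In LBA the residual itself decides when a projection takes place, and we know of no earlier analysis of what this decision costs.

In this paper we compute that cost for the Jacobi smoother, on matrices with constant diagonal and in exact arithmetic. Let $W(\epsilon)$ be the longest time for which the gradient flow $\dot r=-Ar$, with $A\succeq I$, can keep failing the test. Scale $A$ so that its spectrum lies in $[1,\kappa]$, and take $\omega_k=\theta/\kappa$ with a fixed $\theta\in(0,2)$. We prove that the worst-case number of smoothing steps needed to reduce the residual by a factor $\tol$ is
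\begin{equation}\label{eq:law}
(1+o(1))\,\frac{\kappa}{\theta}\sqrt{\frac{W(\epsilon)}{8m}}\,\log\frac1{\tol}
\end{equation}
when $\epsilon$ is fixed and $m$, $\kappa/m$ and $\log(1/\tol)/\sqrt m$ tend to infinity. For example, with $m\approx\sqrt\kappa$ the method needs order $\kappa^{3/4}$ matrix-vector products per digit, whereas the same projection, restarted without smoothing or testing, needs only $O(\sqrt\kappa)$.

The upper bound holds for all steplengths in $[0,\theta/\kappa]$, random or adaptive. It does not cover the unstable smoothers that are also tried in \cite{ckrs}. The lower bound does cover them, over a long finite horizon. Its main ingredient is a spectrum on which every projection sends the residual back to a distribution that delays the test for almost as long as possible.

Section~\ref{sec:wait} describes the method and bounds the time between two projections. Section~\ref{sec:law} gives an explicit rate for every $m$, states the sharp result, and compares it with other strategies. Section~\ref{sec:poisson} treats the Poisson matrix used in the experiments of \cite{ckrs}. The proof of the sharp result occupies Section~\ref{sec:detail}.

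\section{The eigenvector test under Jacobi smoothing}\label{sec:wait}

\textbf{General considerations.} Except in Section~\ref{sec:poisson}, $A$ is SPD with spectrum in $[1,\kappa]$. Following Akaike \cite{akaike}, we associate with $r\ne0$ its \emph{spectral distribution}, which gives each eigenvalue the squared norm of the corresponding component of $r/\norm r$. Its mean and standard deviation are
\[
\mu(r)=\frac{r^\top Ar}{r^\top r},\qquad s(r)=\frac{\norm{Ar-\mu(r)r}}{\norm r}.
\]
We write $\mu(\nu)$ and $s(\nu)$ for the same quantities of any distribution $\nu$. Fix $\epsilon\in(0,1)$. Since $\tan\angle(r,Ar)=s(r)/\mu(r)$, the test $\sin\angle(r,Ar)<\epsilon$ of \cite{ckrs} reads
\begin{equation}\label{eq:test}
s(r)<E\,\mu(r),\qquad E=\frac{\epsilon}{\sqrt{1-\epsilon^2}} .
\end{equation}
Algorithm~\ref{alg} is LBA with a Jacobi smoother, written for the residuals.

\begin{algorithm}[ht]
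\caption{LBA with damped Jacobi smoothing}\label{alg}
\begin{algorithmic}[1]
\State Start: a residual $r_0$, an integer $m\ge1$, a threshold $\epsilon\in(0,1)$, a bound $\theta>0$
\For{$k=0,1,\dots$, as long as $r_k\neq0$}
\If{$s(r_k)<E\mu(r_k)$}
\State $r_{k+1}=P(A)r_k$, where $P$ minimizes $\norm{P(A)r_k}$ subject to $\deg P\le m$, $P(0)=1$
\Comment{a \emph{call}}
\Else
\State $r_{k+1}=(I-\omega_kA)r_k$ for some $\omega_k\in[0,\theta/\kappa]$
\Comment{a \emph{sweep}}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A sweep is a damped Jacobi step whenever the diagonal of $A$ is constant. For the scaled Poisson matrix, and for our examples, this diagonal equals $(\kappa+1)/2$. The damping factors in $[0,\beta]$ used in \cite{ckrs} are then covered by $\theta=2\beta$. The rule that selects $\omega_k$ is arbitrary, and we speak of \emph{constant damping} when $\omega_k=\theta/\kappa$ in every sweep. A call does at least as well as the best polynomial of degree one, so it gives
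\begin{equation}\label{eq:eps}
\norm{r_{k+1}}\le\sin\angle(r_k,Ar_k)\,\norm{r_k}<\epsilon\norm{r_k}.
\end{equation}

The \emph{time} of a set of sweeps is the sum of their steplengths, and $t_k$ denotes the time of all sweeps before iteration $k$. With constant damping, the number of these sweeps is $\kappa t_k/\theta$. For $\theta<2$ and large $\kappa$, the smoother alone has worst-case decay $e^{-(1+o(1))t_k}$. A decay $e^{-St_k}$ therefore means a \emph{speed-up} by the factor $S$.

\textbf{Waiting time for the gradient flow.} For a probability measure $\nu$ on $[1,\infty)$ and $t>0$, let $\nu_t$ be the probability measure proportional to $e^{-2t\lambda}\nu(d\lambda)$. This is how the spectral distribution evolves under $\dot r=-Ar$. Define
\begin{equation}\label{eq:W}
W=W(\epsilon)=\sup\big\{T:\ \text{some $\nu$ satisfies } s(\nu_t)\ge E\mu(\nu_t)\text{ for all }0<t\le T\big\}.
\end{equation}

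\begin{lemma}\label{lem:W}
We have $\dfrac1{8E^2}\le W\le\dfrac1{2E^2}$.
\end{lemma}
\begin{proof}
Differentiation gives $\frac{d}{dt}\mu(\nu_t)=-2s(\nu_t)^2$. While $s\ge E\mu$, the quantity $1/\mu(\nu_t)\in(0,1]$ thus increases at rate at least $2E^2$. This proves the upper bound.

For the lower bound, let $\nu$ be the law of $1+X$, where $X$ has the Gamma distribution with shape $a=1/(4E^2)$ and rate $u_0>0$. Then $\nu_t$ has the same form with rate $u=u_0+2t$, and $s(\nu_t)/\mu(\nu_t)=\sqrt a/(u+a)$. This ratio is at least $E$ exactly when $u\le1/(4E^2)$. Now let $u_0\to0$.
\end{proof}

\textbf{Waiting time for the sweeps.} The upper bound has a discrete counterpart, with the loss of a factor two.

\begin{lemma}\label{lem:wait}
Suppose that $s(r)\ge E\mu(r)$ and that $0\le\omega\lambda\le1$ on the support of the spectral distribution of $r$. Then $r'=(I-\omega A)r$ is nonzero and
\[
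\frac1{\mu(r')}\ge\frac1{\mu(r)}+E^2\omega .
\]
In particular, if $\theta\le1$, any block of consecutive sweeps in Algorithm~\ref{alg} has time less than $1/E^2$.
\end{lemma}
\begin{proof}
We may assume $\omega>0$. Let $M_i$ be the $i$th moment of $1-\omega\lambda\in[0,1]$ under the distribution of $r$. These moments are positive because $s(r)>0$. The Cauchy--Schwarz inequality gives $M_2^2\le M_1M_3$, so
\[
1-\omega\mu(r')=\frac{M_3}{M_2}\ge\frac{M_2}{M_1}=M_1+\frac{\omega^2s(r)^2}{M_1}\ge1-\omega\mu(r)+\omega^2E^2\mu(r)^2 .
\]
Hence $\mu(r)-\mu(r')\ge\omega E^2\mu(r)^2\ge\omega E^2\mu(r)\mu(r')$, which is the stated inequality. The last claim follows by summation, since $0<1/\mu\le1$.
\end{proof}

When the steplengths tend to zero, the constant $W$ is recovered.

\begin{lemma}\label{lem:limit}
Consider a sequence, indexed by $n$, of finite blocks of steps \eqref{eq:sweep}, each of time at least $T$, whose largest steplengths tend to zero. Suppose that every step of block $n$ starts from a nonzero residual with $s\ge E_n\mu$, where $E_n\to E$. Suppose also that $\lambda\ge1$ and $0\le\omega_k\lambda\le1$ on the support of its distribution. Then $T\le W$.
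\end{lemma}
\begin{proof}
Fix $\tau\in(0,T)$, and let $\nu^{(n)}$ be the distribution in block $n$ when the elapsed time first reaches $\tau$. By Lemma~\ref{lem:wait}, its mean is at most $1/(E_n^2\tau)$. A subsequence therefore converges weakly to a probability measure $\nu$ on $[1,\infty)$.

Fix $t\in(0,T-\tau)$. Let $\Phi_n$ be the product of the factors $1-\omega_k\lambda$ of the following steps, taken until their time first reaches $t$. Then $0\le\Phi_n\le e^{-t\lambda}$ on the support of $\nu^{(n)}$, and $\Phi_n\to e^{-t\lambda}$ uniformly on bounded sets. Consequently
\[
\int\lambda^i\Phi_n^2\,d\nu^{(n)}\longrightarrow\int\lambda^ie^{-2t\lambda}\,d\nu,\qquad i=0,1,2 .
\]
For large $n$ the block has not ended at that point, so in the limit $s(\nu_t)\ge E\mu(\nu_t)$. Thus $W\ge T-\tau$, and $\tau$ is arbitrary.
\end{proof}

\textbf{Conclusions.} With constant damping and $\theta\le1$, the test succeeds after fewer than $\kappa/(\theta E^2)$ sweeps, whatever the gaps between the eigenvalues. The possible delay is proportional to $\kappa$ and does not shrink when $m$ grows. We now ask how much one call can gain after such a delay.

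\section{Worst-case speed-up of the Lanczos projection}\label{sec:law}

\subsection{Preliminaries}

Let
\[
L_n(z)=\sum_{j=0}^n\binom nj\frac{(-z)^j}{j!}=\prod_{i=1}^n\Big(1-\frac z{z_i}\Big)
\]
be the Laguerre polynomial of degree $n\geq1$. Its zeros satisfy $0<z_1<\dots<z_n<4n$ and $z_1\le1$, by Gershgorin's theorem and interlacing for the three-term recurrence. We use the classical inequality \cite[(7.21.3)]{szego}
\begin{equation}\label{eq:szego}
e^{-z/2}|L_n(z)|\le1,\qquad z\ge0 .
\end{equation}
The product formula shows that $\log L_n(-z)$ is concave on $[0,\infty)$ and vanishes at $0$. The sum gives, for $z\geq0$,
\begin{equation}\label{eq:growth}
|L_n(z)|\le L_n(-z)\le\sum_{j\ge0}\frac{(nz)^j}{j!^2}\le e^{2\sqrt{nz}} .
\end{equation}
Keeping only the term $j=\lfloor\sqrt{nz}\rfloor$ of $L_n(-z)$ and using Stirling's formula, we also obtain
\begin{equation}\label{eq:asym}
\log L_n(-z)\sim2\sqrt{nz}\qquad(n\to\infty,\ z>0\text{ fixed}).
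\end{equation}

\subsection{An explicit rate for every number of Lanczos steps}

The next lemma is a Laguerre version of the weighted polynomial bounds of Sidi and Shapira \cite{ss}.

\begin{lemma}\label{lem:cycle}
Let $\theta\le1$. A block of sweeps of time $t$, followed by a call, multiplies the residual norm by at most $e^{-t}/L_m(-2t)$.
\end{lemma}
\begin{proof}
The sweeps apply a polynomial $\Phi$ with $0\le\Phi(\lambda)\le e^{-t\lambda}$ on $[1,\kappa]$. The call does at least as well as $p(\lambda)=L_m(2t(\lambda-1))/L_m(-2t)$, which satisfies $p(0)=1$. By \eqref{eq:szego}, $|\Phi p|\le e^{-t}/L_m(-2t)$ on $[1,\kappa]$.
\end{proof}

\begin{proposition}\label{prop:explicit}
Let $\theta\le1$ and $S_0=1+E^2\log L_m(-2/E^2)$. Every run of Algorithm~\ref{alg} satisfies
\[
\norm{r_k}\le\exp\big(-S_0(t_k-E^{-2})\big)\norm{r_0}.
\]
\end{proposition}
\begin{proof}
Cut the run after each call. By Lemma~\ref{lem:wait}, each piece has time $t\le E^{-2}$. On this interval, concavity gives $t+\log L_m(-2t)\ge S_0t$. Apply Lemma~\ref{lem:cycle} to the complete pieces, and note that the last, incomplete piece does not increase the norm.
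\end{proof}

For the values $\epsilon=0.8$ and $m=10$ used in \cite{ckrs}, this guarantees a speed-up $S_0>8.9$.

\subsection{The square-root law}

By \eqref{eq:asym}, $S_0$ grows like $\sqrt m$. Our main result shows that this order cannot be improved, and it identifies the constant.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$, $\theta>0$ and $T>0$. There is a constant $K=K(\epsilon,\theta,T)$ such that the following hold whenever $m\ge K$ and $\kappa\ge Km$.
\begin{itemize}
\item[(a)] If $T>W$ and $\theta<2$, every run of Algorithm~\ref{alg} satisfies, for all $k$,
\begin{equation}\label{eq:upper}
\norm{r_k}\le\exp\big(-\sqrt{8m/T}\,(t_k-T)\big)\norm{r_0}.
\end{equation}
\item[(b)] If $T<W$, there are an SPD matrix of order $2m+2$, with constant diagonal $(\kappa+1)/2$ and extreme eigenvalues $1$ and $\kappa$, and a vector $r_0\ne0$ such that, for every damping rule,
\begin{equation}\label{eq:lower}
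\norm{r_k}\ge\exp\big(-\sqrt{8m/T}\;t_k\big)\norm{r_0}
\end{equation}
as long as $t_k\le\kappa/(Km)$. With constant damping, \eqref{eq:lower} holds for all $k$. If in addition $\theta<2$, it holds for all $k$ and all $r_0$ in a nonempty open set.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:detail}.

\begin{corollary}\label{cor:law}
Fix $\epsilon\in(0,1)$ and $\theta\in(0,2)$, and use constant damping. Let $m$, $\kappa/m$ and $\log(1/\tol)/\sqrt m$ tend to infinity. Then the worst-case number of sweeps performed before $\norm{r_k}\le\tol\,\norm{r_0}$ is given by \eqref{eq:law}. The worst-case speed-up is therefore $(C(\epsilon)+o(1))\sqrt m$, where
\[
4E\le C(\epsilon)=\sqrt{8/W(\epsilon)}\le8E .
\]
\end{corollary}
\begin{proof}
The number of sweeps is $\kappa t_k/\theta$. Use both parts of Theorem~\ref{thm:main} with $T$ arbitrarily close to $W$, and then Lemma~\ref{lem:W}.
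\end{proof}

This count leaves out the matrix-vector products inside the calls, which can only add to the lower bound. By \eqref{eq:eps}, they number $O(m\log(1/\tol))$, which is of lower order when $m=o(\kappa^{2/3})$.

\subsection{A comparison with other strategies}

\begin{remark}[Removing the test]
Suppose that every iteration is a call. The Chebyshev bound shows that each call divides the norm by at least $1+2m^2/\kappa$, so $O(\kappa/m)$ products per digit suffice for $m\le\sqrt\kappa$. Suppose instead that $\theta\le1$ and that a call follows each block of sweeps of a prescribed time $t$. Lemma~\ref{lem:cycle} then gives a speed-up of at least $1+t^{-1}\log(1+2mt)$, which is $(1-o(1))(2m+1)$ when $mt\to0$. The square root in Corollary~\ref{cor:law} is thus caused by the test.
\end{remark}

\begin{remark}[Choice of the threshold]
No fixed $\epsilon<1$ gives a worst-case speed-up linear in $m$. A threshold that depends on $m$ does: for $\theta\le1$ and $\epsilon^2=m/(m+1)$, we have $E^2=m$, and Proposition~\ref{prop:explicit} gives $S_0\ge1+m\log3$.
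\end{remark}

\begin{remark}[The relaxed MR smoother]
With the relaxed MR smoother, no gain is guaranteed at all. Fix the relaxation $\sigma\in(0,1)$, let $A=\operatorname{diag}(1,\kappa)$ with $\kappa$ large, and choose $r_0$ so that the relaxed steplength is $2/(\kappa+1)$. This is the MR form of the stationary distribution in \cite[Theorem 5.5]{ckrs}. Each step multiplies the two components by $\pm(\kappa-1)/(\kappa+1)$, and
\[
\cos^2\angle(r_k,Ar_k)=\frac{4\kappa}{\sigma(2-\sigma)(\kappa+1)^2}.
\]
For large $\kappa$ the test therefore never succeeds, whatever $m$. This concerns one special orbit and does not contradict the experiments of \cite{ckrs}, where the MR smoother performs best.
\end{remark}

\section{A lower bound for the Poisson problem}\label{sec:poisson}

The matrix in Theorem~\ref{thm:main}(b) is built for the purpose. A nearly linear dependence on $\kappa$ already appears on the model problem. Let $A$ be the five-point Laplacian on an $N\times N$ grid, with diagonal entries $4$, and let $h=1/(N+1)$, so that $\kappa\sim4/(\pi h)^2$.

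\begin{theorem}\label{thm:poisson}
Fix $m\ge1$ and $\epsilon\in(0,1)$, and let $r_0=b$ be a standard Gaussian vector. With probability tending to one as $N\to\infty$, the following holds. Every run of Algorithm~\ref{alg} with sweeps $I-\alpha_kA/4$, $\alpha_k\in[0,1]$, performs at least
\[
\frac{c(\epsilon)\,\kappa}{m^2\log\kappa}
\]
sweeps before $\norm{r_k}\le h^2\norm b$, where $c(\epsilon)>0$.
\end{theorem}
\begin{proof}
Let $k$ be the first index with $\norm{r_k}\le h^2\norm b$, and let $M$ be the number of sweeps before it. Sweeps do not increase the norm. By \eqref{eq:eps}, the number of calls is therefore at most $J=1+\lfloor2\log h/\log\epsilon\rfloor$. Put $n=mJ+1$. Then $r_k=p(A)\Phi(A)b$, where $\Phi$ is the product of the sweeps, $\deg p\le n-1$ and $p(0)=1$.

Let $\varphi=\pi h/2$ and take $N$ so large that $2n\varphi\le\pi/2$. The numbers $\xi_j=8\sin^2(j\varphi)$, $1\le j\le n$, are eigenvalues of $A$. Let $\ell_j$ be the value at $0$ of their $j$th Lagrange polynomial. The identity $\sin^2u-\sin^2v=\sin(u-v)\sin(u+v)$ gives
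\[
|\ell_j|=\prod_{i\ne j}\frac{\xi_i}{|\xi_i-\xi_j|}=2\cos(j\varphi)\prod_{i=1}^j\frac{\sin((n-j+i)\varphi)}{\sin((n+i)\varphi)}\le2 .
\]
Since $\sum_j\ell_jp(\xi_j)=1$, some $j$ has $|p(\xi_j)|\ge1/(2n)$. For large $N$ we also have
\[
\Phi(\xi_j)\ge(1-\xi_n/4)^M\ge\exp(-\pi^2n^2h^2M).
\]

Fix orthonormal eigenvectors for $\xi_1,\dots,\xi_n$. With probability at least $1-1/n-o(1)$, all $n$ components of $b$ along them have modulus at least $n^{-2}$, and $\norm b\le2/h$. This event does not depend on the run. On it,
\[
h^2\ge\frac{\norm{r_k}}{\norm b}\ge\frac h{4n^3}\exp(-\pi^2n^2h^2M),
\qquad\text{so}\qquad
M\ge\frac{\log\big(1/(4n^3h)\big)}{\pi^2n^2h^2}.
\]
The result follows because $n\sim2m\log(1/h)/\log(1/\epsilon)$.
\end{proof}

In this range of damping factors, the analogy with multigrid thus does not extend to the iteration count, which is far above even the $O(\sqrt\kappa\log\kappa)$ of conjugate gradients.

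\section{Detailed analysis of the square-root law}\label{sec:detail}

We now prove Theorem~\ref{thm:main}. It suffices to argue for $m\to\infty$ and $\kappa/m\to\infty$, and all $o(\cdot)$ terms refer to this limit.

\subsection{Proof of the upper bound}

Let $\theta<2$ and $c=(2-\theta)/4$. For $\lambda\le c\kappa$ we have $\omega_k\lambda\le1$. For $c\kappa\le\lambda\le\kappa$ we have $|1-\omega_k\lambda|\le1-c\kappa\omega_k$, because $\theta(1+c)\le2$. Hence the polynomial $\Phi$ of any block of sweeps of time $t$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi(\lambda)|\le\exp\big(-t\min\{\lambda,c\kappa\}\big),\qquad1\le\lambda\le\kappa .
\end{equation}
In particular, the residual norm never increases.

Fix $T'\in(W,T)$ and put $G=\sqrt{8m/T}$, so that $G=o(\sqrt\kappa)$. Cut the run into \emph{stages}. A stage ends with its first call, or as soon as its time reaches $T'$, whichever comes first. We show that, for large $m$ and $\kappa/m$, every complete stage of time $t$ multiplies the norm by at most $e^{-Gt}$. An incomplete stage has time less than $T$, so this proves \eqref{eq:upper}.

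\textbf{Stages without a call.} Here $T'\le t\le T'+\theta/\kappa$. We claim that for large $\kappa$ the norm is multiplied by at most $e^{-\sqrt\kappa}$, which is enough.

Otherwise there is a sequence of such stages, with $\kappa\to\infty$, during which the norm stays above $e^{-\sqrt\kappa}$ times its initial value. Fix $\tau>0$ with $T'-2\tau>W$. Write $r=r^{\rm lo}+r^{\rm hi}$, where $r^{\rm hi}$ belongs to the eigenvalues above $c\kappa$. Once the elapsed time in the stage reaches $\tau$, \eqref{eq:Phi} gives
\[
\norm{r^{\rm hi}}\le\norm{Ar^{\rm hi}}\le\kappa\,e^{-c\kappa\tau+\sqrt\kappa}\norm r=o(\norm r).
\]
Since $\norm{Ar}\ge\norm r$, deleting $r^{\rm hi}$ changes $\angle(r,Ar)$ by $o(1)$, uniformly over the rest of the stage. The vectors $r^{\rm lo}$ thus satisfy the hypotheses of Lemma~\ref{lem:limit} for a time at least $T'-2\tau>W$. This is a contradiction.

\textbf{Stages ending with a call.} Here $t<T'$. If $t\le6/(c\sqrt\kappa)$, then $Gt=o(1)$ and \eqref{eq:eps} suffices. Otherwise, set
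\[
n=\min\big\{m,\lfloor c^2\kappa t/8\rfloor\big\}.
\]
Then $|\Phi(\lambda)L_n(2t(\lambda-1))|\le1$ on $[1,\kappa]$. For $\lambda\le c\kappa$ this follows from \eqref{eq:Phi} and \eqref{eq:szego}. For $\lambda\ge c\kappa$, \eqref{eq:Phi} and \eqref{eq:growth} give the bound $\exp(-c\kappa t+\sqrt{8nt\kappa})\le1$. By the optimality of the call, the stage multiplies the norm by at most $1/L_n(-2t)$.

If $n=m$, concavity and \eqref{eq:asym} give
\[
\log L_m(-2t)\ge\frac t{T'}\log L_m(-2T')=(1+o(1))\,t\sqrt{8m/T'}\ge Gt .
\]
If $n<m$, then $n\ge c^2\kappa t/9$ for large $\kappa$. The integer $j=\lfloor\sqrt{nt}\rfloor$ then satisfies $ct\sqrt\kappa/6\le j\le n$, and
\[
L_n(-2t)\ge\binom nj\frac{(2t)^j}{j!}\ge\Big(\frac{2nt}{j^2}\Big)^j\ge2^j\ge e^{Gt},
\]
because $G=o(\sqrt\kappa)$. This proves part (a). \qed

\subsection{Preliminaries on slow cycles}

For distinct positive nodes $\xi_0,\dots,\xi_m$, let $\ell_j=\prod_{i\ne j}\xi_i/(\xi_i-\xi_j)$ be the value at $0$ of the $j$th Lagrange polynomial. If $\Omega$ is a polynomial of degree $m+1$ that vanishes at the nodes, then
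\begin{equation}\label{eq:ell}
|\ell_j|=\frac{|\Omega(0)|}{\xi_j|\Omega'(\xi_j)|}.
\end{equation}
On $m+1$ eigenvalues, a call acts as a reflection in logarithmic coordinates. The underlying formula is classical; see \cite{forsythe,greenbaum,lt}.

\begin{lemma}\label{lem:reflect}
Let $r$ be a combination of unit eigenvectors for $\xi_0,\dots,\xi_m$, with coefficients $\rho_j$ such that $|\rho_j|$ is proportional to $|\ell_j|^{1/2}e^{v_j}$. A call returns a vector $r'$ of the same form with $v_j$ replaced by $-v_j$, and
\[
\frac{\norm r}{\norm{r'}}\le\sum_j|\ell_j|e^{2|v_j|}.
\]
The polynomial of the call has one zero between any two consecutive nodes.
\end{lemma}
\begin{proof}
The constraint $P(0)=1$ reads $\sum_j\ell_jP(\xi_j)=1$. The admissible coefficient vectors $\rho'$ thus form the hyperplane $\sum_j(\ell_j/\rho_j)\rho_j'=1$, whose shortest element is
\[
\rho_j'=\frac{\ell_j/\rho_j}{\sum_i\ell_i^2/\rho_i^2}.
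\]
This gives the form of $r'$, and $\norm r^2/\norm{r'}^2=\big(\sum_j|\ell_j|e^{2v_j}\big)\big(\sum_j|\ell_j|e^{-2v_j}\big)$. Finally, $P(\xi_j)$ has the sign of $\ell_j$, which alternates along the ordered nodes.
\end{proof}

Next we select a distribution that delays the test. Put $\psi_\nu(t)=\mu(\nu_t)-s(\nu_t)/E$, so that $\nu_t$ passes the test exactly when $\psi_\nu(t)>0$.

\begin{lemma}\label{lem:finite}
Let $0<T<W$. There are a finitely supported probability measure $\nu$ on $[1,\infty)$ and a time $t_*>T$ such that $\psi_\nu<0$ on $[0,t_*)$, $\psi_\nu(t_*)=0$ and $\psi_\nu'(t_*)>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:W}, some $\nu$ has $\psi_\nu\le0$ on $(0,T_1]$ with $T_1>T$. Replace $\nu$ by $\nu_\tau$ for a small $\tau>0$, and $T_1$ by $T_1-\tau$. Then $\nu$ has all its moments, and the inequality holds on $[0,T_1]$.

For $0<\gamma<1$, the change of variable $\lambda\mapsto(\lambda-\gamma)/(1-\gamma)$ preserves $[1,\infty)$ and replaces $\psi_\nu(t)$ by
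\[
\frac{\psi_\nu(t/(1-\gamma))-\gamma}{1-\gamma}.
\]
A small $\gamma$ makes $\psi_\nu$ strictly negative on $[0,T]$. This persists when we replace $\nu$ by a finitely supported measure for which the integrals of $\lambda^ie^{-2t\lambda}$, $i=0,1,2$, are close enough to those for $\nu$, uniformly on $[0,T]$.

Now $\nu$ has at least two atoms, so $\psi_\nu$ is smooth. As $t\to\infty$, it tends to the smallest atom, which is at least $1$. Apply the change of variable once more, with $\gamma$ a small regular value of $\psi_\nu$, which exists by Sard's theorem. The first zero of the new function is simple and larger than $T$.
\end{proof}

The following lemma is the key step. It gives the weights $|\ell_j|$ any prescribed finitely supported profile. The price is a factor polynomial in $m$, which is negligible beside $e^{\sqrt{8mt_2}}$.

\begin{lemma}\label{lem:nodes}
Let $\nu=\sum_{l=1}^qw_l\delta_{a_l}$, with distinct $a_l\ge1$ and $w_l>0$, and let $0<t_1<t_2$. For all large $m$ there are $m+1$ distinct nodes in $[1,Cm]$, the smallest equal to $1$, and a number $Z>0$ with the following properties.
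\begin{itemize}
\item[(a)] For each $l$, two of the nodes tend to $a_l$, and both satisfy $|\ell_j|e^{t_1\xi_j}=(1+o(1))Zw_l$.
\item[(b)] The sum of $\xi_j^2|\ell_j|e^{t_2\xi_j}$ over the other nodes is $o(Z)$.
\item[(c)] The sum of $|\ell_j|e^{t_2\xi_j}$ over all nodes is at most $m^Ce^{\sqrt{8mt_2}}$.
\end{itemize}
Here $C$ depends only on $\nu$, $t_1$ and $t_2$.
\end{lemma}
\begin{proof}
Put $n=m+1-2q$. We first show that the zeros of $L_n$ satisfy
\begin{equation}\label{eq:deriv}
\frac{e^{z_i/2}}{|L_n'(z_i)|}\le7n .
\end{equation}
The Gauss rule for the weight $e^{-z}$ on $[0,\infty)$ has weights $1/(z_iL_n'(z_i)^2)$ \cite[(15.3.5)]{szego}. It underestimates the integral of any function with positive derivative of order $2n$, because such a function lies above its Hermite interpolant. Applied to $e^{(1-1/(4n))z}$, it gives
\[
\frac{e^{(1-1/(4n))z_i}}{z_iL_n'(z_i)^2}\le4n .
\]
Since $z_i<4n$, we get $e^{z_i}/L_n'(z_i)^2\le16e\,n^2$, which proves \eqref{eq:deriv}.

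The first $n$ nodes are the zeros
\[
\zeta_i=1+\frac{z_i-z_1}{2t_2}\qquad\text{of}\qquad\Lambda(\lambda)=L_n\big(z_1+2t_2(\lambda-1)\big).
\]
They lie in $[1,Cm]$, and $\zeta_1=1$. For $n>4$, comparing lengths shows that there is a point $\hat a_l\in[a_l,a_l+1/n]$ at distance at least $2n^{-3}$ from every $\zeta_i$. The partial fraction expansion $1/L_n(z)=\sum_i1/(L_n'(z_i)(z-z_i))$ and \eqref{eq:deriv} give $1/|\Lambda(\hat a_l)|=O(n^5)$.

The remaining $2q$ nodes are the pairs $\hat a_l$, $\hat a_l+\eta_l$, where $R=6q+10$ and
\[
\eta_l=\frac{n^{-R}\,e^{t_1\hat a_l}}{w_l\,\hat a_l\,|\Lambda(\hat a_l)|\prod_{l'\ne l}(\hat a_l-\hat a_{l'})^2}=O(n^{5-R}).
\]
For large $n$, these nodes are at distance at least $n^{-3}$ from every $\zeta_i$, and
\[
\frac{\Lambda(\hat a_l+\eta_l)}{\Lambda(\hat a_l)}=\prod_{i=1}^n\Big(1+\frac{\eta_l}{\hat a_l-\zeta_i}\Big)=1+O(n^4\eta_l)=1+o(1).
\]
Set
\[
\Omega(\lambda)=\Lambda(\lambda)\prod_{l=1}^q(\lambda-\hat a_l)(\lambda-\hat a_l-\eta_l),\qquad Z=n^R|\Omega(0)|.
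\]
At both nodes of pair $l$ we have $|\Omega'|=(1+o(1))\,\eta_l|\Lambda(\hat a_l)|\prod_{l'\ne l}(\hat a_l-\hat a_{l'})^2$. With \eqref{eq:ell} and the definition of $\eta_l$, this proves (a).

At the node $\zeta_i$ we have $|\Omega'|\ge2t_2|L_n'(z_i)|n^{-6q}$ and $e^{t_2\zeta_i}\le e^{t_2}e^{z_i/2}$. By \eqref{eq:ell} and \eqref{eq:deriv}, the sum in (b) is $O(n^{6q+4}|\Omega(0)|)=o(Z)$.

By (a) and (b), the sum in (c) is $O(Z)$. Since $L_n$ is positive and decreasing on $(-\infty,z_1)$, \eqref{eq:growth} gives $|\Lambda(0)|\le L_n(-2t_2)\le e^{\sqrt{8mt_2}}$. As $|\Omega(0)|=O(|\Lambda(0)|)$, this proves (c).
\end{proof}

\subsection{Proof of the lower bound}

Take $\nu$ and $t_*$ from Lemma~\ref{lem:finite}. To distinguish them from the elapsed times $t_k$, we denote three fixed times by $T_0<t_*<T_1<T_2$. Choose them so close to $t_*$ that $\psi_\nu(T_1)>0$ and
\begin{equation}\label{eq:times}
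D:=2T_0-T_1>0,\qquad\frac{\sqrt{T_2}}D<\frac1{\sqrt T}.
\end{equation}
Take the nodes of Lemma~\ref{lem:nodes} for the times $T_1$ and $T_2$. Let $A$ be block diagonal with blocks
\[
\begin{pmatrix}a&a-\xi_j\\a-\xi_j&a\end{pmatrix},\qquad a=\frac{\kappa+1}2,\quad j=0,\dots,m .
\]
Its \emph{low} eigenvalues are the $\xi_j$, and its \emph{high} eigenvalues are the $\kappa+1-\xi_j$. For large $\kappa/m$, it has the properties required in part (b). Below, $C$ denotes constants independent of $m$ and $\kappa$.

\textbf{A one-parameter family of residuals.} Let $0<\delta\le(T_2-T_1)/2$. We say that a residual is \emph{at position} $y\in[-T_1/2,T_1/2]$ if it has no high component and its low components satisfy
\begin{equation}\label{eq:position}
|\rho_j|\ \propto\ |\ell_j|^{1/2}\exp(-y\xi_j+u_j),\qquad|u_j|\le\delta\xi_j .
\end{equation}
Its spectral weights are then proportional to
\[
|\ell_j|e^{T_1\xi_j}\,e^{-2(y+T_1/2)\xi_j}\,e^{2u_j}\le|\ell_j|e^{T_2\xi_j}.
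\]
By Lemma~\ref{lem:nodes}(b), the unpaired nodes contribute $o(Z)$ to the moments of order at most two. By Lemma~\ref{lem:nodes}(a), the pairs carry a mass of order $Z$, distributed as in $\nu_{y+T_1/2}$ up to factors $e^{O(\delta)}(1+o(1))$. The mean and standard deviation of the residual therefore differ from those of $\nu_{y+T_1/2}$ by $O(\delta)+o(1)$, uniformly in $y$ and $u$.

We can thus fix $\delta$ so small that, for all large $m$, the following hold with a positive margin in \eqref{eq:test}:
\begin{itemize}
\item[(i)] the test fails if $-T_1/2\le y\le D/2$, that is, if $0\le y+T_1/2\le T_0$;
\item[(ii)] the test succeeds if $T_1/2-\delta\le y\le T_1/2$.
\end{itemize}
Moreover, $\mu(r)\le C$ at every position.

\textbf{The run stays in the family.} Start at $y=-T_1/2$ with $u=0$. For large $\kappa/m$ we have $\omega_k\le\delta$ and $\omega_k\xi_j\le1/2$. A sweep with steplength $\omega$ acts by
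\[
y\mapsto y+\omega,\qquad u_j\mapsto u_j+\omega\xi_j+\log(1-\omega\xi_j),
\]
and so it changes $u_j$ by at most $\omega^2\xi_j^2$. By Lemma~\ref{lem:reflect}, a call acts by $(y,u)\mapsto(-y,-u)$.

As long as the bound on $u$ in \eqref{eq:position} holds, (i) and (ii) determine the run. The position increases until a call occurs at some $y\in(D/2,T_1/2]$. It then jumps into $[-T_1/2,-D/2)$ and starts to increase again. In particular, each call is preceded by a block of sweeps of time at least $D$.

It remains to check the bound on $u$. For an arbitrary damping rule,
\[
|u_j|\le\frac{\theta t_k\xi_j^2}\kappa\le\frac{C\theta m\,t_k}\kappa\,\xi_j\le\frac\delta2\,\xi_j
\]
if $t_k\le\kappa/(Km)$ and $K$ is large. For constant damping $\omega=\theta/\kappa$, put $e_j=\xi_j+\omega^{-1}\log(1-\omega\xi_j)$. The quantity $u_j-ye_j$ is unchanged by sweeps and changes sign at calls. Hence, for large $\kappa/m$ and at all times,
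\[
|u_j|\le T_1|e_j|\le\frac{T_1\theta\xi_j^2}\kappa\le\frac\delta2\,\xi_j .
\]

\textbf{The rate.} A sweep multiplies the norm by at least $1-\omega\mu(r)\ge e^{-C\omega}$. At a call, the exponents $v_j=-y\xi_j+u_j$ satisfy $2|v_j|\le T_2\xi_j$. By Lemmas~\ref{lem:reflect} and~\ref{lem:nodes}(c), the call divides the norm by at most $m^Ce^{\sqrt{8mT_2}}$. There are at most $t_k/D$ calls before iteration $k$, so
\begin{equation}\label{eq:final}
\log\frac{\norm{r_0}}{\norm{r_k}}\le t_k\Big(C+\frac{\sqrt{8mT_2}+C\log m}D\Big)\le t_k\sqrt{\frac{8m}T}
\end{equation}
for large $m$, by \eqref{eq:times}. This proves \eqref{eq:lower} for arbitrary and for constant damping.

\textbf{An open set of initial residuals.} Let the damping be constant and $\theta<2$. Write $r=r^{\rm lo}+r^{\rm hi}$ for the low and high parts. Define $(y,u)$ from $r^{\rm lo}$, and put $\chi=\norm{r^{\rm hi}}/\norm{r^{\rm lo}}$. While $r^{\rm lo}$ satisfies \eqref{eq:position} and $\chi$ is small enough, depending on $A$, statements (i) and (ii) and the bound on $\mu(r)$ remain valid.

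The directions allowed by \eqref{eq:position} form a compact set of vectors with no vanishing low component. Near this set, the polynomial $P$ of a call depends smoothly on $r$, and $P(\xi_j)\ne0$. The high part therefore perturbs the reflection of each $u_j$ by at most $C_A\chi$, where $C_A$ depends on $A$. For small $\chi$, it changes the norm reduction of the call by at most a factor two.

For $\chi=0$, the zeros of $P$ interlace the nodes. Since $z_i\le C\zeta_i$, \eqref{eq:growth} gives
\[
\max_{[1,\kappa]}|P|\le\prod_j\Big(1+\frac\kappa{\xi_j}\Big)\le(1+\kappa)^{2q}L_n(-C\kappa)\le e^{C\sqrt{m\kappa}} .
\]
For small $\chi$, a call thus multiplies $\chi$ by at most $e^{C\sqrt{m\kappa}}$, with a larger $C$. By \eqref{eq:Phi}, each of the preceding sweeps decreases $\chi$, and together they multiply it by at most $e^{-(c\kappa-C)D}$. When $\kappa/m$ is large, $\chi$ is therefore at least halved by each block of sweeps together with its call.

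The perturbations of $u$ are thus summable, with a total of at most $2C_A$ times the initial value of $\chi$. If the initial $u$ and $\chi$ are small enough, which holds on an open set, induction shows that \eqref{eq:position} is never violated. Estimate \eqref{eq:final} then applies with a larger $C$. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
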